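# Kinematic Features and Provably Efficient Rich-Observation Reinforcement Learning without Disjoint Emissions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm, ARGOS, for reinforcement learning from rich observations when different latent states may emit the same observation. Misra, Henaff, Krishnamurthy and Langford (2020) reduced learning in Block MDPs to supervised learning, assuming that emissions have disjoint supports. We replace disjointness by $\gamma$-observability, which Block MDPs satisfy with $\gamma=1$, and we need neither reachability nor policy completeness. ARGOS processes observations only through a black-box regression oracle for pairs and uses no emission model. It finds a policy cover, and a policy within $\epsilon$ of the best history-dependent policy, from $\tilde O(\mathrm{poly}(S,A,H,1/\gamma)\log|\Phi|/\epsilon^2)$ episodes, where $\Phi$ is a class of soft decoders. It makes polynomially many oracle calls. Its remaining computation is polynomial for Block MDPs and quasi-polynomial for every constant $\gamma$.

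## 1 Introduction

An agent with a high-dimensional sensor can often explore efficiently because a small latent state drives what it sees. HOMER (Misra et al., 2020) turned this idea into a reduction. It learns a state abstraction by telling real transitions from imposters, and then explores with that abstraction. Its main theorem assumes that each observation identifies the latent state, that all states are reachable, and that the policy class is complete. Later work removed the last two assumptions (Zhang et al., 2022; Mhammedi et al., 2023a; Rohatgi and Foster, 2025), but these reductions all keep the first. Ordinary sensor noise violates it, including the Gaussian noise in HOMER's own benchmark. Does regression on pairs of observations still suffice when the state cannot be decoded?

The obstacle is that the agent must now accumulate evidence over time, while the oracle sees two observations at once. Pairwise estimates must be composed along a trajectory. They need not agree on any latent model, so their errors can multiply at every step. Poorly visited states make this worse, and the agent cannot see which states these are.

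We show that pair regression does suffice. ARGOS converts HOMER's contrastive regressor into a few bounded *kinematic features*. It composes estimates in these features through a linear program. A primal solution is a filter with a certificate of accuracy. If the certificate is poor, a dual solution yields a policy that doubles the coverage of some latent state.

The resulting theorem applies to every observable environment, at the rate $\epsilon^{-2}$, with no dependence on the number of observations. The gain is in scope: our exponents in $S$, $A$ and $H$ are much larger than those known for Block MDPs.

## 2 Preliminaries

The environment has horizon $H$ and $A$ actions. Step $h$ has a set $\mathcal S_h$ of at most $S$ latent states and its own countable set $\mathcal X_h$ of observations. In an episode, $s_1\sim\mu$, $x_h\sim q(\cdot\mid s_h)$ and $s_{h+1}\sim T(\cdot\mid s_h,a_h)$. We add a dummy step $0$, with one state and one observation, from which every action leads to $\mu$.

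Policies may be randomized and may use all past observations and actions. We write $\mu_h^\pi$ for the law of $s_h$ and $V(\pi)$ for the expected total reward. Rewards are nonnegative and sum to at most $1$. They are either known functions of $(x_h,a_h)$, or drawn from unknown laws determined by $(s_h,a_h,s_{h+1})$ and revealed after the episode.

Let $T_a$ be the column-stochastic transition matrix of action $a$, and put $B(x,a)=T_a\,\mathrm{diag}(q(x\mid\cdot))$. For a *window* $w=(x_t,a_t,\dots,x_{h-1},a_{h-1})$, let $B_w=B(x_{h-1},a_{h-1})\cdots B(x_t,a_t)$. Given a deterministic policy, $\sum_w$ runs over the windows consistent with it. For every vector $u$,

$$\textstyle\sum_w\|B_wu\|_1\le\|u\|_1.\tag{1}$$

The notation $\tilde O$ hides polylogarithmic factors, including those in $1/\delta$.

**Environment assumptions.** We make one, due to Even-Dar et al. (2007).

**Assumption 1 (Observability).** For a known $\gamma\in(0,1]$, every $h$ and every $u\in\mathbb R^{\mathcal S_h}$, we have $\|\sum_su_s\,q(\cdot\mid s)\|_1\ge\gamma\|u\|_1$.

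The usual version, stated for differences of distributions, implies this one with $\gamma/3$. The running time also depends on how quickly beliefs forget.

**Definition 1 (Memory).** An integer $L\ge1$ is a *$\xi$-memory* if some map $\bar b$ from $L$-step windows to state distributions satisfies

$$\textstyle\sum_w\|B_wu-(\mathbf 1^\top B_wu)\,\bar b(w)\|_1\le\xi\tag{2}$$

for every starting step, state distribution $u$ and deterministic policy. We may always take $L\le H$.

**Lemma 1.** (i) Under Assumption 1, some $L=O(\gamma^{-4}\log(2S/\xi))$ is a $\xi$-memory. (ii) Let $\sigma=\max_{s\ne s'}\sum_x\sqrt{q(x|s)q(x|s')}$ be the *overlap*. Any $L$ with $3S(S\sigma)^L\le\xi$ is a $\xi$-memory. In particular, $L=1$ works for Block MDPs.

All proofs are in the appendices.

**Reward-free learning.** Let $\eta(s)=\sup_\pi\mu_h^\pi(s)$.

**Definition 2 (Cover).** A set $\Psi$ of policies is an *$\epsilon$-cover* of $\mathcal S_h$ if $\eta(s)\le\frac32\sum_{\pi\in\Psi}\mu_h^\pi(s)+\epsilon$ for all $s\in\mathcal S_h$.

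Thus the uniform mixture over $\Psi$ reaches each state having $\eta(s)\ge4\epsilon$ with probability at least $\eta(s)/(2|\Psi|)$.

**Function classes.** The *soft decoder* is $\phi^\star(x)=q(x\mid\cdot)/\sum_sq(x\mid s)\in\Delta([S])$. In a Block MDP it is the ordinary decoder in one-hot form. Given a finite class $\Phi$ of maps into $\Delta([S])$, let $\mathcal F$ consist of the functions

$$(x,a,x')\mapsto\frac{\phi(x)^\top\Theta_{a,1}\,\phi(x')}{\phi(x)^\top(\Theta_{a,0}+\Theta_{a,1})\,\phi(x')},$$

where $\phi\in\Phi$ and the $\Theta_{a,z}$ are positive $S\times S$ tables. For one-hot decoders these are lookup tables over decoded states, as in HOMER.

**Computational oracles.** In a *pair regression problem*, a tuple $(s,a,s',z)$ with $z\in\{0,1\}$ has an arbitrary law, with $s$ and $s'$ each from a fixed step. Given the tuple, $x\sim q(\cdot|s)$ and $x'\sim q(\cdot|s')$ are independent. The target is $F^\star=\mathbb E[z\mid x,a,x']$.

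An oracle has *complexity* $d\ge1$ if, from $n\ge2$ independent copies of $(x,a,x',z)$, it returns an evaluable $[0,1]$-valued $\hat F$ such that, with probability $1-\delta$,

$$\mathbb E\,\mathsf h^2(\hat F,F^\star)\le\frac{d\log(n/\delta)}{n},\qquad \mathsf h^2(u,v)=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2.$$

The output need not lie in $\mathcal F$ or expose a decoder. Oracle calls and evaluations of $\hat F$ count as unit-cost operations.

## 3 Kinematic Features

Fix a nonempty list $\Gamma$ of policies. Starting from the trivial roll-in $\rho_0$, define two roll-ins to each step $h$:

- $\nu_h$ follows $\rho_{h-1}$ and then takes a uniform action.
- $\rho_h$ follows $\nu_h$ with probability $1/2$, and otherwise follows a uniform member of $\Gamma$.

The same symbols denote the resulting laws of $s_h$ and $x_h$. Hence $\nu_1=\mu$ and $\nu_h\le2\rho_h$. Write $\mathbb E_h$ for expectation under $\nu_h$, and $y_h=(x_{h-1},a_{h-1})$.

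**Definition 3 (Kinematic features).** Let $C\ge1$, and let $f_h(y_h)$ and $g_h(x_h)$ take values in $[-1,1]^k$ with first coordinate $1$. They are *$(C,\xi)$-kinematic features* if, for all bounded functions $u(y_h)$ and $v(x_h)$,

$$|\mathbb E_h[uv]|\le C\|v\|_\infty\big(\|\mathbb E_h[u\,g_h]\|_\infty+\xi\|u\|_\infty\big),\tag{B}$$

$$|\mathbb E_h[uv]|\le C\|u\|_\infty\big(\|\mathbb E_h[f_h\,v]\|_\infty+\xi\|v\|_\infty\big).\tag{F}$$

In a Block MDP, the indicators of HOMER's backward inseparability classes satisfy (B) with $\xi=0$ and $C$ equal to their number. Its forward classes, paired with actions, likewise satisfy (F). The definition retains this property without requiring a partition.

With $g_{H+1}\equiv\mathbf 1$, define

$$J_h=\mathbb E_h[g_hf_h^\top],\qquad M_h(x,a)=\mathbb E_h[g_{h+1}f_h^\top\mid x_h=x,a_h=a],\qquad R_h(x,a)=\mathbb E_h[r_hf_h\mid x_h=x,a_h=a],$$

where $a_h$ is chosen independently of the past.

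**Definition 4 (Sketch).** A *$(C,\xi)$-sketch* consists of kinematic features for every step, together with estimates that have entries in $[-1,1]$ and satisfy

$$\|\hat J_h-J_h\|_{\max}\le\xi,\qquad \mathbb E_{x\sim\nu_h}\max_a\|(\hat M_h-M_h)(x,a)\|_{\max}\le\xi,\qquad \mathbb E_{x\sim\nu_h}\max_a\|(\hat R_h-R_h)(x,a)\|_\infty\le\xi .$$

The first row of $M_h(x,a)$ is $m_h(x)=\mathbb E_h[f_h\mid x_h=x]$. Let $\hat m_h(x)$ be the first row of $\hat M_h(x,a)$ for one fixed action. For any known reward, $\hat R_h=r_h\hat m_h$ is a valid estimate.

### 3.1 Exploration with an Oracle Sketch

We first describe an algorithm, ExpSketch, that is handed a sketch whenever it asks. Its constants are

$$K=1+SH\lceil\log_2(1/\xi)\rceil,\qquad\kappa=6SA\xi/\gamma,\qquad\bar U=7HSAKC\kappa/\gamma,$$

$$\lambda=44C\bar U/\gamma,\qquad\bar\beta=3HSAK\lambda^2/\kappa,\qquad\epsilon_0=40H^3\bar\beta .$$

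**The filter.** For each $t$, draw a sample $Z_t$ of $n$ observations from $\nu_t$, all independently. Fix $h\ge2$, let $t_0=\max\{1,h-L\}$, and let $w_h$ be the window from step $t_0$ to step $h-1$. Starting from $W_h=0$, define backwards

$$N_t(v)=\min_{c\in\mathbb R^k}\Big\{\|v-\hat J_tc\|_\infty+\kappa\|c\|_1+W_t(c)\Big\},\qquad W_t(c)=\frac1n\sum_{x\in Z_t}\max_aN_{t+1}\big(\hat M_t(x,a)c\big).\tag{3}$$

The *certificate* is $U_h=W_{t_0}(e_1)$. On a window $w_h$, set $c_{t_0}=e_1$ and let $c_{t+1}$ attain the minimum in $N_{t+1}(\hat M_t(x_t,a_t)c_t)$. The filter outputs $\hat c_h(w_h)=c_h/(\hat J_hc_h)_1$ if the denominator is positive, and $0$ otherwise. Put $\hat c_1=e_1$. The *bonus* is $\beta_h=\min\{1,\lambda\|\hat c_h\|_1\}$. All ties are broken by fixed rules.

**The planner.** $\mathrm{Plan}(r,\iota)$ draws fresh samples $Z_h'$ of size $n$ from each $\nu_h$. With $\hat V_{H+1}=0$, and $wxa$ denoting the next window, it sets

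$$\hat Q_h(w,x,a)=\big\langle\hat R_h(x,a)+\hat V_{h+1}(wxa)\,\hat m_h(x),\ \hat c_h(w)\big\rangle,$$

$$Y_h(w)=\mathrm{clip}_{[0,2]}\Big(\frac1n\sum_{x\in Z_h'}\max_a\hat Q_h(w,x,a)\Big),\qquad\hat V_h(w)=\min\{1,\ \iota\beta_h(w)+Y_h(w)\}.$$

It returns $\hat V_1$ and the policy that is greedy for $\hat Q$.

> **Algorithm 1: ExpSketch**
>
> 1. Let $\Gamma$ contain the uniform policy.
> 2. Repeat for at most $K$ rounds:
>    - Obtain a sketch for $\Gamma$ and build the filters.
>    - If some $U_h>\bar U$, add the *probe policy* for $h$ (Appendix B) to $\Gamma$ and start the next round.
>    - Otherwise run $\mathrm{Plan}(0,3H)$. If $\hat V_1>7H\bar\beta$, add its policy to $\Gamma$. If not, leave the loop.
> 3. Return the policy $\hat\pi$ of $\mathrm{Plan}(r,0)$ and the spanners $\Psi_{1:H}$ of Appendix C.

## 4 Learning Kinematic Features for Strategic Exploration

ARGOS is ExpSketch with every sketch produced by Algorithm 2. Given a failure probability $\delta'$, let $k$ be the least integer with $k-1\ge4S\log_2(1+k/\xi^2)+8\ln(1/\delta')$, and set

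$$n'=\lceil48^2kS/\xi^2\rceil,\qquad\Lambda=3\ln\big(2(2n'+k)^2\big),\qquad C=7\sqrt k\,\Lambda,\qquad\Delta=\xi^2/(500^2k^2A).$$

Each regression uses enough samples to have Hellinger error at most $\Delta$ with probability $1-\delta'$.

> **Algorithm 2: learning the sketch**
>
> 1. For each $h$, regress the label of real transitions $(y_h,x_h)$ under $\nu_h$ against equally likely imposters, whose $x_h$ comes from an independent episode. Set $\hat p=\min\{\hat F/(1-\hat F),\sqrt{S/\Delta}\}$.
> 2. Start $g_h$ with the constant $1$, and repeat $k-1$ times:
>    - Draw fresh independent $y^1,\dots,y^{n'}$ and $x^1,\dots,x^{n'}$ from the two marginals. Write $\hat P_u=\frac1{n'}\sum_ju_j\hat p(y^j,\cdot)$, and let $\hat{\mathbb E}$ average over the $x^l$.
>    - Maximize $\hat{\mathbb E}[\hat P_uv]$ within a factor $\Lambda$ over $u,v\in[-1,1]^{n'}$, subject to $|\hat{\mathbb E}[\hat P_ug]|\le2\xi$ for each current coordinate $g$ of $g_h$.
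>    - Append $\mathrm{sign}(\hat P_u)$ to $g_h$.
> 3. Build $f_h$ in the same way, with the roles of $y$ and $x$ exchanged.
> 4. Estimate $J_h$ by a sample mean. For each entry of $M_h$ and $R_h$, regress on $(x_h,a_h)$, with $a_h$ uniform, a Bernoulli label of mean $(1+g_{h+1,i}f_{h,j})/2$ or $(1+r_hf_{h,j})/2$. Use $2\hat F-1$ as the estimate.

Step 2 maximizes a quadratic form over at most $2n'+k$ centered slabs. It is tractable by the following theorem of Nemirovski, Roos and Terlaky (1999). For symmetric $A_0$ and positive semidefinite $A_1,\dots,A_m$ with positive definite sum, one can efficiently find a feasible point of $\max\{z^\top A_0z:z^\top A_iz\le1\}$ with value at least $1/(2\ln(2m^2))$ times the optimum. Our $\Lambda$ leaves room for numerical error, and we need success only with probability $3/4$.

## 5 Theoretical Analysis

The following condition supplies an oracle.

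**Assumption 2 (Realizability).** $\phi^\star\in\Phi$.

**Lemma 2.** Under Assumption 2, log-loss minimization over $\mathcal F$, with the tables restricted to a grid, is an oracle of complexity $d=O(\log|\Phi|+S^2A\log(2SA))$.

**Theoretical guarantees.** We begin with the algorithm that is given its sketches.

**Theorem 1 (ExpSketch).** Suppose that Assumption 1 holds, $L$ is a $\xi$-memory, all sketches are $(C,\xi)$-sketches, and $\epsilon:=33Ck\epsilon_0/\gamma\le1$. For a suitable $n=\tilde O((k+H)/\xi^2)$, with probability $1-\delta$, ExpSketch returns an $\epsilon_0$-optimal policy and $\epsilon$-covers of size at most $k$. Apart from the sketches, it uses $\tilde O((K+Hk^2)Hn)$ episodes and time $\mathrm{poly}(K,H,k)\,(nA)^{O(L)}$.

**Theorem 2 (Main result).** Suppose that Assumption 1 holds and that a pair regression oracle of complexity $d$ is available. For $\epsilon,\delta\in(0,1)$, run ARGOS with $\xi=\tilde\Theta(\epsilon\gamma^6/(S^{10.5}H^9A^4))$ and any $\xi$-memory $L$. With probability $1-\delta$:

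1. Each $\Psi_h$ is an $\epsilon$-cover of $\mathcal S_h$ of size $\tilde O(S)$.
2. $V(\hat\pi)\ge\sup_\pi V(\pi)-\epsilon$, where the supremum is over all history-dependent policies.

The number of episodes is

$$\tilde O\left(\frac{S^{25}H^{21}A^9}{\gamma^{12}}\cdot\frac d{\epsilon^2}\right),$$

regardless of $L$. There are $\tilde O(S^3H^2)$ oracle calls, and the running time is $\mathrm{poly}(S,A,H,d,\gamma^{-1},\epsilon^{-1},\log\delta^{-1})^{L}$.

Exploration does not use the reward. Further known rewards need only a planner call each, whose samples can be collected in advance.

By Lemma 1, the time is polynomial for Block MDPs, and more generally whenever $S\sigma\le(\xi/3S)^c$ for a constant $c>0$. It is quasi-polynomial for constant $\gamma$. Polynomial time should not be expected there: under the Exponential Time Hypothesis, even planning in a known observable environment takes quasi-polynomial time (Golowich et al., 2022a).

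The rate $\epsilon^{-2}$ is optimal already for bandits. Since $\mathsf h^2(u,v)\le2|u-v|$, a square-loss oracle also suffices, with a larger polynomial and rate $\epsilon^{-4}$.

HOMER's cover has a maximum where Definition 2 has a sum. In its setting we recover that form too.

**Corollary 3.** In a Block MDP with $\eta(s)\ge\eta>0$ for all $s$, one can find sets $\Psi_h'$ of at most $S$ policies such that, with probability $1-\delta$, $\max_{\pi\in\Psi_h'}\mu_h^\pi(s)\ge\eta(s)/2$ for all $s\in\mathcal S_h$. This takes $\tilde O(\mathrm{poly}(S,A,H)\,d/\eta^2)$ episodes and polynomial time.

**Why do the errors not multiply?** A vector $c$ stands for the signed state measure $\mathbb E_h[\langle c,f_h\rangle e_{s_h}]$. By (B), the cost that (3) charges for one step bounds the latent error made in that step. We propagate this error through the true operators, which are contractions, so the costs add. Conversely, a large optimal cost yields bounded tests that have small mean on the features but large mean under the probe policy. By (F), this is possible only if the probe visits a poorly covered state.

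## 6 Can We Keep a Hard Abstraction?

**Decoding each observation.** Let a uniform hidden bit stay fixed, let each observation report it with error probability $1/4$, and reward a correct final guess. Here $\gamma=1/2$. Policies that use only the current observation, as HOMER's do, earn at most $3/4$. A majority vote earns at least $1-e^{-H/8}$.

**Stacking observations.** Treating windows as observations makes the process approximately Markov. However, windows do not form a Block MDP with few states, and exploring them with uniform actions costs a factor $A^L$ in samples.

**Dropping observability.** With no assumption on emissions, exponentially many episodes are necessary (Krishnamurthy et al., 2016).

## 7 Related Work

For Block MDPs, BRIEE (Zhang et al., 2022) removes reachability, and MusIK (Mhammedi et al., 2023a) does so at the rate $\epsilon^{-2}$. The closest reduction to ours is that of Rohatgi and Foster (2025). They show that improper two-context regression is sufficient for reward-free learning in Block MDPs and, under a regularity condition, necessary. Our oracle is the soft-decoder version of theirs. For low-rank MDPs, Mhammedi et al. (2023b) give a model-free algorithm, and Huang and Cheng (2026) obtain near-optimal rates from a model class. All of these need Markov observations.

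Without decodability, Jin et al. (2020) and Liu et al. (2022) obtain polynomial sample complexity by optimistic search over models that include the emissions. Golowich et al. (2022b) need no oracle, but use $(|\mathcal X|A)^{O(L)}$ samples. Guo et al. (2023) use a likelihood oracle over a model class. Uehara et al. (2022b) use value link functions, finite-memory policies and global optimism. We know of no earlier reduction from observable environments to pair regression.

We borrow several ideas:

- The contrastive problem and the forward/backward viewpoint are from Misra et al. (2020).
- Operators estimated from three consecutive observations appear in Hsu et al. (2012) and Jin et al. (2020).
- Window-based planning and spanner covers for observable environments are from Golowich et al. (2022a,b). Our spanner adapts Awerbuch and Kleinberg (2008) and Mhammedi et al. (2023b).
- Liu and Moitra (2024) use convex programs to prevent error growth in learned sequence models, given conditional queries.
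- Charging later errors to an earlier bonus resembles Uehara et al. (2022a).
- Song et al. (2025) prove a contraction bound akin to Lemma 1(ii).

## 8 Conclusion

Pair regression supports exploration and near-optimal control even when observations do not determine the state. We have not optimized the polynomial in Theorem 2. Reducing it, and allowing states that are revealed only by several observations together, remain open for this approach.

# Appendices

**Notation and overview.** Let $D_h=\mathbb E_h[e_{s_h}f_h^\top]$, and let $G_h$ have columns $\mathbb E[g_h\mid s_h=s]$. Conditional independence given $s_h$ yields

$$D_he_1=\nu_h,\qquad|(D_hc)_s|\le\nu_h(s)\|c\|_1,\qquad J_h=G_hD_h,\qquad\nu_h(x)M_h(x,a)=G_{h+1}B(x,a)D_h.\tag{4}$$

Every policy is a mixture of deterministic ones, so bounds claimed for all policies need only be proved for deterministic policies.

Appendix A gives basic properties. Appendices B and C prove Theorem 1. Appendix D proves Theorem 2 and Corollary 3, and Appendix E proves Lemma 2.

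## A Properties of Observable Environments

**Proof of Lemma 1.** Take $\bar b(w)\propto B_w\mathbf 1$, the posterior from a uniform prior.

(i) We use Theorem 4.7 of Golowich et al. (2022a). In a $\gamma$-observable environment with finitely many observations, under any policy and initial distribution, the true posterior and the posterior from a uniform prior are within $\xi$ in expected $\ell_1$ distance after $O(\gamma^{-4}\log(2S/\xi))$ observations. This gives (2). To match conventions, prepend an identity transition and note that the final transition is a contraction.

For countably many observations, merge a tail of mass at most $\vartheta\le\gamma/2$ under every state into one symbol. The result is $\gamma/2$-observable. Windows avoiding the tail are unchanged, and the others contribute at most $2L\vartheta$. Let $\vartheta\to0$.

(ii) It suffices to treat $u=e_s$. Put $p=B_we_s$, $p'=B_w\mathbf 1\ge p$ and $X=pp'^\top-p'p^\top$. If $p'=0$, the summand in (2) vanishes. Otherwise it equals $\|X\mathbf 1\|_1/\|p'\|_1$ and is also at most $2\|p'\|_1$. The geometric mean bounds it by $\sqrt2\sum_{i,j}|X_{ij}|^{1/2}$.

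For the empty window, $\sum_{i,j}|X_{ij}|^{1/2}\le2S$. One step maps $X$ to $B(x,a)XB(x,a)^\top$. The diagonal of $X$ vanishes, the square root is subadditive, and $\sum_{i'}\sqrt{T(i'|i,a)}\le\sqrt S$. Hence each step, summed over $x$, multiplies the sum by at most $S\sigma$. ∎

**Lemma 3.**

(a) For $\chi\in\mathbb R^{\mathcal S_h}$ there is a function $v$ with $\mathbb E[v(x_h)\mid s_h=s]=\chi_s$ and $\|v\|_\infty\le\|\chi\|_\infty/\gamma$.

(b) If $z=\mathbb E_h[u(y_h)e_{s_h}]$, then $\|z\|_1\le\frac C\gamma(\|G_hz\|_\infty+\xi\|u\|_\infty)$.

(c) For $s\in\mathcal S_{h-1}$ and any $a$ and $\chi$, we have $\rho_{h-1}(s)\,|\langle\chi,T_ae_s\rangle|\le\frac{CA}\gamma\big(\|D_h^\top\chi\|_\infty+\frac\xi\gamma\|\chi\|_\infty\big)$.

*Proof.* (a) The functional $\sum_su_sq(\cdot|s)\mapsto\langle\chi,u\rangle$ has norm at most $\|\chi\|_\infty/\gamma$ on a subspace of $\ell_1(\mathcal X_h)$. Extend it by Hahn–Banach.

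(b) Apply (B) with the $v$ that (a) gives for $\mathrm{sign}(z)$.

(c) Let $v$ and $v_s$ be given by (a) for $\chi$ and $e_s$. Take $u(x,a')=A\,\mathbb 1\{a'=a\}v_s(x)$. Then $\mathbb E_h[uv]=\rho_{h-1}(s)\langle\chi,T_ae_s\rangle$ and $\mathbb E_h[f_hv]=D_h^\top\chi$. Apply (F). ∎

## B Analysis of the Filter

Fix a round and a target step $h\ge2$. By induction, $N_t$ and $W_t$ are seminorms with $N_t(v)\le\|v\|_\infty$ and $W_t(c)\le\|c\|_1$. Thus $N_t(v)=\max_{\alpha\in\mathcal D_t}\langle\alpha,v\rangle$, where the dual ball $\mathcal D_t$ lies in the unit $\ell_1$ ball.

For $t_0\le t<h$, let $a(c,x)$ and $\alpha(c,x)\in\mathcal D_{t+1}$ maximize $\langle\alpha,\hat M_t(x,a)c\rangle$, and put

$$\nabla_t(c,x)=\hat M_t(x,a(c,x))^\top\alpha(c,x)\in[-1,1]^k.$$

Let $\hat\nabla_t(c)$ be its average over $Z_t$, and $\bar\nabla_t(c)$ its mean under $\nu_t$. Let $\bar W_t$ be $W_t$ with the mean under $\nu_t$ in place of the average. Then $W_t(c)=\langle\hat\nabla_t(c),c\rangle$ and $\bar W_t(c)=\langle\bar\nabla_t(c),c\rangle$.

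Let $\mathcal C$ be the set of points of the unit $\ell_1$ ball whose coordinates are multiples of $\xi/k$. It has at most $(3k/\xi)^k$ points, and rounding toward zero moves a point by at most $\xi$ in $\ell_1$. The function $\nabla_t$ is independent of $Z_t$. So Hoeffding's inequality and a union bound give, with high probability,

$$\|\hat\nabla_t(c)-\bar\nabla_t(c)\|_\infty\le\xi\qquad\text{for all }t\text{ and all }c\in\mathcal C.\tag{5}$$

We assume (5) from now on. By rounding and homogeneity, it implies $\bar W_t(c)\le W_t(c)+3\xi\|c\|_1\le W_t(c)+\frac\kappa2\|c\|_1$ for all $c$.

### B.1 A small certificate implies accuracy

If $t_0=1$, let $\bar b$ be the true posterior. Then (2) holds for $u=\mu$, the only case needed. Define

$$\mathrm{err}_h(w)=\min\big\{1,\ \|D_h\hat c_h(w)-\bar b(w)\|_1+\kappa\|\hat c_h(w)\|_1\big\}.$$

**Lemma 4.** Suppose $U_h\le\bar U$. If $s_{t_0}\sim\nu_{t_0}$ and a deterministic policy is started at step $t_0$, then $\mathbb E\,\mathrm{err}_h\le\lambda$.

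*Proof.* Let $\tilde{\mathbb E}$ draw each $x_t\sim\nu_t$ independently, with actions chosen by the policy. It gives $w$ the weight $\omega(w)=\prod_t\nu_t(x_t)$. Define

$$\ell_{t+1}=\|\hat M_t(x_t,a_t)c_t-\hat J_{t+1}c_{t+1}\|_\infty+\kappa\|c_{t+1}\|_1,\qquad\mathcal L=\kappa+\tilde{\mathbb E}\sum_{t=t_0+1}^h\ell_t .$$

Then $\mathcal L\ge\kappa\,\tilde{\mathbb E}\sum_{t=t_0}^h\|c_t\|_1$. Also $\mathcal L$ is finite, because $\ell_{t+1}\le\|c_t\|_1$.

*Total cost.* Given the window before step $t$, the mean of $\ell_{t+1}+W_{t+1}(c_{t+1})=N_{t+1}(\hat M_t(x_t,a_t)c_t)$ is at most $\bar W_t(c_t)\le W_t(c_t)+\frac\kappa2\|c_t\|_1$. Telescoping gives $\mathcal L-\kappa\le U_h+\mathcal L/2$, so $\mathcal L\le4\bar U$.

*One step.* Let $z_{t+1}=D_{t+1}c_{t+1}-B(x_t,a_t)D_tc_t/\nu_t(x_t)$. Take $v$ from Lemma 3(a) for

$$\chi_s=\frac{q(x_t|s)(D_tc_t)_s}{\nu_t(x_t)\rho_t(s)},$$

with $0/0=0$. Then $z_{t+1}$ has the form in Lemma 3(b), with $u(x,a)=\langle f_{t+1}(x,a),c_{t+1}\rangle-A\,\mathbb 1\{a=a_t\}v(x)$. By (4) and $\nu_t\le2\rho_t$,

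$$\|u\|_\infty\le\|c_{t+1}\|_1+\frac{2A}\gamma\|c_t\|_1\cdot\frac{\sum_sq(x_t|s)}{\nu_t(x_t)}.$$

The last fraction has mean at most $S$. Moreover $G_{t+1}z_{t+1}=J_{t+1}c_{t+1}-M_t(x_t,a_t)c_t$. Lemma 3(b) and Definition 4, with $2\xi\le\kappa$ and $\xi+2SA\xi/\gamma\le\kappa/2$, give

$$\tilde{\mathbb E}\|z_{t+1}\|_1\le\tfrac C\gamma\,\tilde{\mathbb E}\big[\ell_{t+1}+\tfrac\kappa2\|c_t\|_1\big].$$

*Propagation.* Telescope $\omega D_hc_h-B_w\nu_{t_0}$ over $t$, and apply (1) to the operators after step $t$. An observation with $\nu_t(x)=0$ creates no error at step $t$, since then $B(x,a)D_t=0$. We obtain

$$\sum_w\|\omega D_hc_h-B_w\nu_{t_0}\|_1\le\sum_t\tilde{\mathbb E}\|z_{t+1}\|_1\le\frac{3C}{2\gamma}\mathcal L.$$

*Normalization.* Let $P=\mathbf 1^\top B_w\nu_{t_0}$ be the true probability of $w$. Put $\hat P=\omega\,(\hat J_hc_h)_1$ and $E(w)=\|\omega D_hc_h-P\bar b\|_1+\omega\kappa\|c_h\|_1$. By (2),

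$$\sum_wE(w)\le\frac{3C}{2\gamma}\mathcal L+\xi+\mathcal L\le\frac{11C\bar U}\gamma=\frac\lambda4 .$$

Since $(J_hc)_1=\mathbf 1^\top D_hc$, we have $|\hat P-P|\le E$. If $E\ge P/2$, then $P\,\mathrm{err}_h\le2E$. Otherwise $\hat P>P/2$, and $\mathrm{err}_h\le2E/\hat P\le4E/P$. Sum over $w$. ∎

### B.2 A large certificate yields a new policy

Call $\pi$ *novel* if $\mu_t^\pi(s)>\xi+\sum_{\pi'\in\Gamma}\mu_t^{\pi'}(s)$ for some $t$ and $s$. As $|\Gamma|\le K$, a policy that is not novel satisfies

$$\mu_t^\pi(s)\le2K\rho_t(s)+\xi\qquad\text{for all }t,s.\tag{6}$$

Call $\theta\in[-1,1]^k$ *admissible at $t$* if $\langle\theta,c\rangle\le W_t(c)+\kappa\|c\|_1$ for all $c$. The vector $\hat\nabla_{t_0}(e_1)$ is admissible at $t_0$. For $\alpha\in\mathcal D_t$, the vector $\hat J_t^\top\alpha$ is admissible at $t$, because $\langle\alpha,\hat J_tc\rangle\le N_t(\hat J_tc)\le\kappa\|c\|_1+W_t(c)$.

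For $\theta$ admissible at $t<h$, we can compute a distribution $Q_\theta$ on $\mathcal C$ with

$$\|\theta-\mathbb E_{c\sim Q_\theta}\hat\nabla_t(c)\|_\infty\le\kappa+3\xi.\tag{7}$$

To do so, run Hedge on the vertices $\pm e_i$ for $O(\xi^{-2}\log 2k)$ iterations, so that its average regret for gains in $[-2,2]$ is at most $\xi$. When its mean play is $c$, with rounding $c'\in\mathcal C$, use the gain vector $\theta-\hat\nabla_t(c')$. Its gain is at most $\langle\theta,c'\rangle-W_t(c')+2\xi\le\kappa+2\xi$. The empirical distribution of the points $c'$ therefore satisfies (7).

**The probe policy.** Follow $\nu_{t_0}$ and set $\theta_{t_0}=\hat\nabla_{t_0}(e_1)$. At each step $t_0\le t<h$, draw $c\sim Q_{\theta_t}$ and play $a(c,x_t)$. Then set $\alpha_{t+1}=\alpha(c,x_t)$ and $\theta_{t+1}=\hat J_{t+1}^\top\alpha_{t+1}$. From step $h$ on, act arbitrarily.

**Lemma 5.** If $U_h>\bar U$, the probe policy is novel.

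*Proof.* Suppose it is not. Under the probe, let $\Omega_t=\mathbb E\langle\alpha_t,g_t(x_t)\rangle$ for $t_0<t\le h$, and let $\Omega_{h+1}=0$. For $t<h$, define

$$\psi_t(s)=\mathbb E_{c\sim Q_{\theta_t}}\sum_x\alpha(c,x)^\top G_{t+1}B(x,a(c,x))e_s,$$

and put $\psi_h=0$. Then $\|\psi_t\|_\infty\le1$ and $\Omega_{t+1}=\mathbb E\,\psi_t(s_t)$.

For $t<h$, (4) and Definition 4 show that $D_t^\top\psi_t$ is within $\xi$ of $\mathbb E_{Q_{\theta_t}}\bar\nabla_t$. With (5) and (7), this gives

$$\|\theta_t-D_t^\top\psi_t\|_\infty\le\kappa+5\xi .$$

The same bound holds at $t=h$, where admissibility means $\|\theta_h\|_\infty\le\kappa$. Its first coordinate at $t=t_0$ gives $U_h\le\Omega_{t_0+1}+2\kappa$.

For $t>t_0$, put $\chi_t=G_t^\top\alpha_t-\psi_t$. Then $\|\chi_t\|_\infty\le2$. Since $J_t^\top\alpha_t$ is within $\xi$ of $\theta_t$, we also have $\|D_t^\top\chi_t\|_\infty\le\kappa+6\xi\le2\kappa$. The vector $\chi_t$ is determined before the transition into step $t$. So Lemma 3(c) and (6) give

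$$\Omega_t-\Omega_{t+1}=\mathbb E\langle\chi_t,T_{a_{t-1}}e_{s_{t-1}}\rangle\le\mathbb E\min\Big\{2,\frac{3CA\kappa}{\gamma\rho_{t-1}(s_{t-1})}\Big\}\le S\Big(\frac{6KCA\kappa}\gamma+2\xi\Big)\le\frac{\bar U}H.$$

There are at most $H-1$ such terms, and $2\kappa\le\bar U/H$. Hence $U_h\le\bar U$, a contradiction. ∎

## C Analysis of ExpSketch

In Lemmas 6 and 7, assume that $U_h\le\bar U$ for all $h$. Let $\mathcal H_h$ be the history before $x_h$, and let $b_h$ be the posterior of $s_h$ given $\mathcal H_h$. Put

$$\varepsilon_h=\min\{1,\|b_h-D_h\hat c_h\|_1\},\qquad\beta(\pi)=\mathbb E_\pi\sum_h\beta_h.$$

**Lemma 6.** For any deterministic policy and any stopping time $\tau$ of $(\mathcal H_h)$,

$$\mathbb E[\mathbb 1\{\tau>h\}\varepsilon_h]\le\sum_{t<h}\mathbb E[\mathbb 1\{\tau>t\}\beta_t]+(h-1)\xi.$$

*Proof.* We have $\varepsilon_1=0$. For $h\ge2$, condition on $\mathcal H_{t_0}$. Let $\chi_s\in[0,1]$ be the mean of $\mathrm{err}_h$ when the policy continues from $s_{t_0}=s$. Lemma 4 gives $\langle\nu_{t_0},\chi\rangle\le\lambda$. By (4), $|\langle D_{t_0}\hat c_{t_0},\chi\rangle|\le\lambda\|\hat c_{t_0}\|_1$. As $\langle b_{t_0},\chi\rangle\le1$, it follows that $\langle b_{t_0},\chi\rangle\le\varepsilon_{t_0}+\beta_{t_0}$.

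Also $\varepsilon_h\le\mathrm{err}_h+\|b_h-\bar b\|_1$, so (2) yields $\mathbb E[\varepsilon_h\mid\mathcal H_{t_0}]\le\varepsilon_{t_0}+\beta_{t_0}+\xi$. Multiply by $\mathbb 1\{\tau>t_0\}\ge\mathbb 1\{\tau>h\}$ and use induction. ∎

In a planner call, call a window $w$ *bad* if the average of $\max_a\hat Q_h(w,\cdot,a)$ over $Z_h'$ differs from its mean under $\nu_h$ by more than $\xi\|\hat c_h(w)\|_1$. The function $\hat Q_h$ is independent of $Z_h'$, so each fixed window is bad with probability at most $2e^{-n\xi^2/8}$.

Every policy produces $w$ with probability at most $\mathbf 1^\top B_w\mathbf 1$, and these numbers sum to at most $SA^H$ over all windows. By Markov's inequality, except with probability $2HSA^He^{-n\xi^2/8}/\xi$, every policy has $\mathbb P(w_h\text{ bad})\le\xi$ for all $h$. We assume this event for every call.

**Lemma 7.**

(a) If $\mathrm{Plan}(0,3H)$ returns $\hat V_1>7H\bar\beta$, its policy is novel.

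(b) Otherwise $\beta(\pi)+H\xi\le\epsilon_0/(4H)$ for all $\pi$, and every later call $\mathrm{Plan}(r,0)$ returns an $\epsilon_0$-optimal policy for $r$.

*Proof.* Given $\mathcal H_h$, a deterministic policy acts by some rule $a(x)$. The quantity $\mathcal T_h=\mathbb E[r_h+\hat V_{h+1}\mid\mathcal H_h]$ is linear in $b_h$, with coefficients in $[0,2]$. Replacing $b_h$ by $D_h\hat c_h$ turns it into $\mathbb E_{x\sim\nu_h}\langle R_h+\hat V_{h+1}m_h,\hat c_h\rangle$, evaluated at the action $a(x)$. Therefore

$$|\mathcal T_h-\mathbb E_{x\sim\nu_h}\hat Q_h(w_h,x,a(x))|\le2\|b_h-D_h\hat c_h\|_1+2\xi\|\hat c_h\|_1.$$

Put $\Xi_h=2(\varepsilon_h+\beta_h+\mathbb 1\{w_h\text{ bad}\})$. Both $Y_h$ and $\mathcal T_h$ lie in $[0,2]$, and $3\xi\le2\lambda$. Hence $Y_h\ge\mathcal T_h-\Xi_h$ for every policy, and $Y_h\le\mathcal T_h+\Xi_h$ for the greedy policy $\hat\pi$.

Write $\beta^\tau=\mathbb E\sum_{h<\tau}\beta_h$. Lemma 6 gives $\mathbb E\sum_{h<\tau}\Xi_h\le2H(\beta^\tau+H\xi)$. Telescoping under $\hat\pi$, with $\tau=H+1$, gives

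$$\hat V_1\le V(\hat\pi)+(\iota+2H)\beta(\hat\pi)+2H^2\xi.\tag{8}$$

For any $\pi$, let $\tau$ be the first step with $\hat V_\tau=1$, or $H+1$ if there is none. Telescoping up to $\tau$ gives

$$\hat V_1\ge\mathbb E_\pi\Big[\sum_{h<\tau}r_h+\mathbb 1\{\tau\le H\}\Big]+(\iota-2H)\beta^\tau-2H^2\xi.\tag{9}$$

(a) Suppose $\hat\pi$ is not novel. By (6) at step $t_0-1$, $\mu_{t_0}^{\hat\pi}$ is at most $2KA\nu_{t_0}$ plus a nonnegative vector of mass at most $SA\xi$. This is trivial when $t_0=1$.

Let $\chi_s^*\le1$ be the supremum over continuations of the mean of $\mathrm{err}_h$ from $s_{t_0}=s$. Lemma 4 gives $\nu_{t_0}(s)\chi_s^*\le\lambda$. Thus $\mathbb E_{\hat\pi}\mathrm{err}_h\le2SAK\lambda+SA\xi\le3SAK\lambda$. Since $\beta_h\le(\lambda/\kappa)\,\mathrm{err}_h$ and $\beta_1\le\lambda$, we get $\beta(\hat\pi)\le\bar\beta$. Now (8) and $H\xi\le\bar\beta$ give $\hat V_1\le7H\bar\beta$, a contradiction.

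(b) Inequality (9), with $r=0$ and $\iota=3H$, gives

$$\beta(\pi)\le\beta^\tau+H\,\mathbb P(\tau\le H)\le H(\hat V_1+2H^2\xi)\le9H^2\bar\beta.$$

This proves the first claim. For $\iota=0$, the expectation in (9) is at least $V(\pi)$, because total rewards are at most $1$. Combining (8) and (9) gives $V(\pi)-V(\hat\pi)\le\epsilon_0$. ∎

**Occupancies.** After the loop, put $c^\pi=\mathbb E_\pi[\hat c_h\mathbb 1\{\varepsilon_h<1,\beta_h<1\}]$. Outside this event, $\|b_h\|_1=1\le\varepsilon_h+\beta_h$. Lemmas 6 and 7 therefore give

$$\|\mu_h^\pi-D_hc^\pi\|_1\le\mathbb E_\pi[\varepsilon_h+\beta_h]\le\epsilon_0,\qquad\lambda\|c^\pi\|_1\le\epsilon_0.\tag{10}$$

**The spanner.** Fix $h$ and write $u^\pi=G_h\mu_h^\pi=\mathbb E_\pi g_h(x_h)$. To *query* a direction $\theta$, plan for the reward $\frac12(1+\langle\theta,g_h(x_h)\rangle/\|\theta\|_1)$ at step $h$. Then estimate $u^\pi$ for the returned policy by a sample mean $\hat u$, within $\epsilon_0$ in $\ell_\infty$. This gives $\langle\theta,\hat u\rangle\ge\sup_\pi\langle\theta,u^\pi\rangle-3\epsilon_0\|\theta\|_1$.

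Let $\varsigma=15k\epsilon_0\le1$, and start from the basis $\varsigma e_1,\dots,\varsigma e_k$. Let $\theta_1,\dots,\theta_k$ be the current dual basis, and query every $\pm\theta_i$. If a vector $v$ among the answers or the $\varsigma e_j$ has $|\langle\theta_i,v\rangle|>5/4$, replace the $i$th basis vector by $v$ and repeat.

Each swap multiplies the absolute determinant by more than $5/4$, so there are $O(k\log(k/\varsigma))$ swaps. Let $\Psi_h=\{\pi_i\}_{i\in I}$ be the policies whose estimates belong to the final basis.

**Lemma 8.** $\Psi_h$ is an $\epsilon$-cover.

*Proof.* At termination, $\|\theta_i\|_1\le5k/(4\varsigma)=1/(12\epsilon_0)$. So for every $\pi$, the coefficients $\lambda_i=\langle\theta_i,u^\pi\rangle$ satisfy $|\lambda_i|\le5/4+1/4=3/2$. Let

$$z=\mu_h^\pi-\sum_{i\in I}\lambda_i\mu_h^{\pi_i},\qquad c=c^\pi-\sum_{i\in I}\lambda_ic^{\pi_i}.$$

Expanding $u^\pi$ in the basis gives $\|G_hz\|_\infty\le\frac32\varsigma+\frac32k\epsilon_0=24k\epsilon_0$. By (10), both $\|z-D_hc\|_1$ and $\xi\|c\|_1$ are at most $3k\epsilon_0$. Lemma 3(b), with $u=\langle f_h,c\rangle$, gives $\|D_hc\|_1\le30Ck\epsilon_0/\gamma$. Hence $\|z\|_1\le\epsilon$, and reading this coordinatewise proves the lemma. ∎

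**Proof of Theorem 1.** There are $\tilde O(K+Hk^2)$ planner calls. With $n=\tilde O((k+H)/\xi^2)$, a union bound secures (5), the planner events and the sample means in all rounds. This also gives the episode count.

By Lemmas 5 and 7, every added policy is novel. Adding it doubles $\xi+\sum_{\pi'\in\Gamma}\mu_t^{\pi'}(s)$ at some state where this quantity was below $1$. That can happen at most $K-1$ times, so the loop exits. Lemmas 7 and 8 give the two guarantees.

Unrolling (3) gives a linear program on a tree of depth at most $L$ and branching $nA$. Its primal and dual solutions give $c_{t+1}$ and $\alpha(c,x)$. The planner tabulates $\hat V_h$ on the at most $(nA)^L$ windows made of stored observations. Any other window reaches this table after at most $L$ levels of recursion. So computing and executing all policies takes the stated time. ∎

## D Analysis of ARGOS

### D.1 The contrastive problem

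Fix $h$. Let $\mathbb E_0$ draw $y=y_h$ and $x=x_h$ independently from their marginals, and let $p$ be the density of their joint law relative to this product. Since $y$ and $x$ are independent given $s_h$,

$$p(y,x)=\sum_s\frac{\mathbb P(s|y)\,\mathbb P(s|x)}{\nu_h(s)},$$

where the sum is over states with $\nu_h(s)>0$. Jensen's inequality for $\mathbb P(\cdot|x)$ gives $\mathbb E_0p^2\le\sum_s\mathbb E[\mathbb P(s|y)^2]/\nu_h(s)\le S$.

**Lemma 9.** If the regression in step 1 succeeds, then $\mathbb E_0|\hat p-p|\le31\sqrt{S\Delta}\le\xi/16$.

*Proof.* The target is $F^\star=p/(1+p)$, and the inputs have density $(1+p)/2$. Put $\tilde p=\hat F/(1-\hat F)$ and $\Upsilon=(\sqrt p-\sqrt{\tilde p})^2/(1+\tilde p)$, with $\Upsilon=1$ if $\tilde p=\infty$.

Writing $u=\sin^2\alpha$ and $v=\sin^2\alpha'$ shows that

$$\mathsf h^2(u,v)=2-2\cos(\alpha-\alpha')\ge\sin^2(\alpha-\alpha')=\big(\sqrt{u(1-v)}-\sqrt{v(1-u)}\big)^2.$$

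Thus $\Upsilon\le(1+p)\,\mathsf h^2(\hat F,F^\star)$, and $\mathbb E_0\Upsilon\le2\Delta$.

If $\tilde p\le4(1+p)$, then $|\tilde p-p|\le7(1+p)\sqrt\Upsilon$. Otherwise $\Upsilon\ge1/5$. With the clipping level $\bar p=\sqrt{S/\Delta}$, both cases give

$$|\hat p-p|\le7(1+p)\sqrt\Upsilon+5\bar p\,\Upsilon+p^2/\bar p .$$

Take expectations, using Cauchy–Schwarz and $\mathbb E_0(1+p)^2\le4S$. ∎

### D.2 Extracting the features

**Lemma 10.** If $\mathbb E_0|\hat p-p|\le\xi/16$, then (B) and (F) each hold with probability $1-\delta'$.

*Proof.* The two cases are symmetric, so we treat (B). Suppose it fails for the current coordinates $g_1,\dots,g_i$. After rescaling, there is a function $u^\star$ with $\|u^\star\|_\infty\le1$ such that $P^\star(x)=\mathbb E_y[u^\star(y)p(y,x)]$ satisfies

$$\max_l|\mathbb E[P^\star g_l]|\le\xi,\qquad\mathbb E|P^\star|>C\xi.$$

Here $\mathbb E$ integrates over $x$. Fix $u^\star$ before the next samples are drawn, and put $u_j^\circ=u^\star(y^j)$. Define $P_u$ like $\hat P_u$, with $p$ in place of $\hat p$. Consider five errors:

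| Error | Bound on its mean |
|---|---|
| $E_1=\frac1{n'}\sum_j\hat{\mathbb E}\lvert\hat p-p\rvert(y^j,\cdot)$ | $\xi/16$ |
| $E_2=\frac1{n'}\sum_j\mathbb E\lvert\hat p-p\rvert(y^j,\cdot)$ | $\xi/16$ |
| $E_3=\sup_{u\in[-1,1]^{n'}}\big\lvert(\hat{\mathbb E}-\mathbb E)\lvert P_u\rvert\big\rvert$ | $4\sqrt{S/n'}$ |
| $E_4=\frac1{n'}\sum_j\max_l\lvert(\hat{\mathbb E}-\mathbb E)[p(y^j,\cdot)g_l]\rvert$ | $\sqrt{kS/n'}$ |
| $E_5=\mathbb E\lvert P_{u^\circ}-P^\star\rvert$ | $\sqrt{S/n'}$ |

The last two are variance bounds from $\mathbb E_0p^2\le S$. For $E_3$, symmetrization and contraction give four times the mean of $\frac1{n'}\sum_j|\frac1{n'}\sum_l\pm p(y^j,x^l)|$, with independent random signs indexed by $l$. That mean is at most $\sqrt{S/n'}$.

The five means total at most $\xi/4$, so the errors total at most $\xi$ with probability $3/4$. On that event, $u^\circ$ is feasible and $\hat{\mathbb E}|\hat P_{u^\circ}|\ge(C-1)\xi$. If the maximization also succeeds, the returned $u$ has $\hat{\mathbb E}|\hat P_u|\ge(7\sqrt k-1)\xi$. The new coordinate $g_{i+1}=\mathrm{sign}(\hat P_u)$ then satisfies

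$$\mathbb E[P_ug_{i+1}]\ge\hat{\mathbb E}|\hat P_u|-E_1-E_3-2E_2\ge4\sqrt k\,\xi,\qquad\max_{l\le i}|\mathbb E[P_ug_l]|\le3\xi.$$

Now $\mathbb E[P_ug]=\langle\theta,\bar g\rangle$, where $\theta=\frac1{n'}\sum_ju_j\mathbb P(\cdot|y^j)$ has $\|\theta\|_2\le1$ and $\bar g_s=\mathbb E[g\mid s]$. Let $\Sigma_i=\xi^2I+\sum_{l\le i}\bar g_l\bar g_l^\top$. Then $\theta^\top\Sigma_i\theta\le10k\xi^2$. Cauchy–Schwarz gives $\bar g_{i+1}^\top\Sigma_i^{-1}\bar g_{i+1}\ge1$, so $\det\Sigma_{i+1}\ge2\det\Sigma_i$.

Thus, while (B) fails, each iteration doubles the determinant with conditional probability at least $1/2$. The trace bound allows at most $S\log_2(1+k/\xi^2)\le(k-1)/4$ doublings. Once (B) holds, adding coordinates preserves it. By Azuma's inequality, (B) fails at the end with probability at most $e^{-(k-1)/8}\le\delta'$. ∎

### D.3 Completing the proofs

**Proof of Theorem 2.** Step 1 of Algorithm 2 is a pair regression problem, because its action is independent of the observations. In step 4, $x_h$ is independent of the action and label given $s_h$. So these are pair regression problems too, with the dummy observation as second argument.

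Since $(u-v)^2\le\mathsf h^2(u,v)$, each entry of $\hat M_h$ and $\hat R_h$ has mean squared error at most $4\Delta$. Bounding the maximum over actions and entries by the root of the sum of squares gives mean error at most $2k\sqrt{A\Delta}\le\xi/2$. This leaves room to round the entries to rationals for the linear programs. Hoeffding's inequality handles $\hat J_h$.

Take $\delta'=\delta/(20KHk^2)$. By Lemmas 9 and 10, all sketches are valid with probability $1-\delta/2$. Apply Theorem 1 with failure probability $\delta/2$.

We have $k=\tilde O(S)$, $C=\tilde O(\sqrt S)$ and $K=\tilde O(SH)$. Hence

$$\lambda/\kappa=\tilde O(S^3H^2A/\gamma^2),\qquad\epsilon_0=\tilde O(S^9H^9A^4\xi/\gamma^5).$$

The stated $\xi$ therefore makes $33Ck\epsilon_0/\gamma\le\epsilon$. A sketch needs $O(Hk^2)$ oracle calls, $\tilde O(H(S^2Ad+S^3)/\xi^2)$ episodes and polynomial time. Together with Theorem 1, the total is $\tilde O(S^4H^3Ad/\xi^2)$ episodes, which is the claimed bound. ∎

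**Proof of Corollary 3.** Put $C_1=\epsilon_0/\lambda$, which depends only polylogarithmically on $\xi$. Let $p=\eta/(2C_1)$ and $r=1/(100C_1)$. Run ARGOS with $L=1$ and $\xi=\tilde\Theta(\eta/\mathrm{poly}(S,A,H))$ small enough that $\epsilon_0\le p/100$. Since $\lambda\ge100\xi$, we have $\xi\le r\epsilon_0$.

Fix $h$. By (4) and (10), $\eta\le C_1\nu_h(s)+\epsilon_0$, so $\nu_h(s)\ge p$. By disjointness, $m_h(x)=m_s:=D_h^\top e_s/\nu_h(s)$ whenever $s$ emits $x$. Call $x$ *accurate* if $\|\hat m_h(x)-m_h(x)\|_\infty\le r$. Inaccurate observations have mass at most $\xi/r\le p/100$.

Draw $O(p^{-1}\log(SH/\delta))$ observations from $\nu_h$ and map them through $\hat m_h$. By Chernoff bounds, the accurate points of each state make up a fraction at least $p/2$, and the inaccurate points make up less. Call a point *heavy* if a fraction at least $p/2$ of the points lie within $2r$ of it in $\ell_\infty$. All accurate points are heavy, and every heavy point is within $3r$ of some $m_s$.

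Choose as centers a maximal set of heavy points at pairwise distance above $6r$. There are at most $S$ centers, and each $m_s$ is within $7r$ of one. For each center $y$, let $\mathcal E=\{x:\|\hat m_h(x)-y\|_\infty\le8r\}$ and plan for the reward $\mathbb 1\{x_h\in\mathcal E\}$. These policies form $\Psi_h'$.

Suppose $\|m_s-y\|_\infty\le7r$. Then $\mathcal E$ contains the accurate observations of $s$, so $\nu_h(\mathcal E)\ge p/2$. By (10), $\mathbb P_\pi(\mathcal E)$ is within $\epsilon_0$ of $\sum_{x\in\mathcal E}\nu_h(x)\langle m_h(x),c^\pi\rangle$, and $\mu_h^\pi(s)$ is within $\epsilon_0$ of $\nu_h(s)\langle m_s,c^\pi\rangle$. Since $\|\hat m_h-m_s\|_\infty\le15r$ on $\mathcal E$, every policy satisfies

$$\left|\frac{\mathbb P_\pi(\mathcal E)}{\nu_h(\mathcal E)}-\frac{\mu_h^\pi(s)}{\nu_h(s)}\right|\le15rC_1+\frac{\xi C_1+\epsilon_0}{p/2}+\frac{\epsilon_0}p\le0.2 .$$

The planner loses at most $\epsilon_0/\nu_h(\mathcal E)\le0.02$ in the first ratio. Its policy therefore reaches $s$ with probability at least $\eta(s)-0.42\,\nu_h(s)\ge\eta(s)/2$. ∎
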